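# Online Identification of Monotone Generalized Non-cooperative Games with Unknown Affine Constraints under Small Random Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a generalized non-cooperative game in which both the costs and the shared constraints are unknown. A learner sees a stream of signals and noisy equilibria, but never sees a multiplier or an active set. The game is monotone, Lipschitz and linear in its parameters, and its constraints are affine in the strategies and satisfy a Slater condition. Every marginal cost and every capacity carries a small observed random shock. The law of the capacity shocks and the covariance of the additive noise are known. Under these conditions we give an online algorithm that recovers the binding constraints and predicts the noise-free equilibrium with vanishing average error. It uses polynomially many rounds, arithmetic operations and convex projections, for any number of constraints and for adversarial signals. Strong monotonicity is not needed, so linear programs with unknown objective and constraint matrix are covered. The main tool is an antisymmetric identity that turns the hidden complementarity condition into an online linear problem. We also show that, without capacity shocks, prediction is as hard as learning with errors, even for one player with a known cost and exact observations.

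**Keywords:** Parameter identification; online learning; generalized non-cooperative game; unknown constraints; smoothed analysis.

## 1. Introduction

Generators that feed one grid, firms that share a pipeline and vehicles that share a road all compete under common constraints. Such systems are modelled as generalized non-cooperative games (GNCGs). To forecast their outcomes, an observer has to infer the game from past equilibria.

Chen, Lei, Qi and Hong [1] formulated this task as an online problem with noisy observations. They fit the cost parameters to the Karush–Kuhn–Tucker (KKT) conditions and obtain $O(\sqrt K)$ regret in the KKT residual over $K$ rounds. Their learner is given the constraints. Yet line limits, technologies and contracts are often as private as costs.

With unknown constraints, the KKT residual contains products of unknown multipliers and unknown coefficients, and it is no longer convex. A constraint yields an equation only in the rounds in which it binds, and noise hides which rounds those are. We show that small observed fluctuations of prices and capacities overcome both difficulties.

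### 1.1 Literature Review

Most work on inverse games takes the feasible set as known. This includes the variational inequality method of [2], the online method of [1], and the recent methods of [3, 4]. The prediction bound in [3] also requires strong monotonicity. Aswani, Shen and Siddiq [5] showed that estimators based on KKT or variational inequality residuals are inconsistent under noise. Their consistent method for the general problem enumerates a grid of parameter values.

The closest work on unknown constraints is by Jabbari, Rogers, Roth and Wu [6]. They predict solutions of a linear program with a known objective and a fixed unknown polytope from exact observations. Their mistake bound grows with the number of edges of the polytope, which can be exponential in the dimension. Other approaches use mixed-integer programming [7] or local search [8]. Smoothed analysis [9] has been applied to online piecewise affine regression [10]. We know of no earlier polynomial guarantee, smoothed or otherwise, for predicting noisy equilibria when the costs and an arbitrary number of constraints are unknown.

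Several of our tools are borrowed. Integration by parts against a score function is Stein's device [11], and the noise correction of polynomials is classical [12]. Favouring parameters that disagree with the learner's own answer is an idea found in [13]. Our forecasting loop is the reduction of Farina and Perdomo [14] from multicalibration to online learning and expected variational inequalities [15]. Its update resembles that of online inverse optimization [16]. Our probes adapt the barycentric spanners of [17], and the lower bound adapts the encoding of Klivans and Sherstov [18].

### 1.2 Contributions

Under Assumptions 1–3 below, we prove the following.

- We identify the binding constraints without any parametric model of the costs. The noise-free squared residual of each constraint, summed over the rounds in which it binds, is $O(\sqrt K)$ in expectation. The learner also selects a set of constraints that, on average, contains the binding ones and is accurately estimated (Theorem 1).
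- We predict the noise-free equilibrium with expected average error $O(K^{-1/108}\log K)$ (Theorem 2). All constants are polynomial in the problem data and independent of the number of parameters. Estimates of the cost parameters follow (Corollary 1).

Under the learning with errors (LWE) assumption, we also prove that the capacity shocks cannot be removed, and that the dependence on their size cannot be made polylogarithmic (Theorem 3).

The exponent $1/108$ is not claimed to be sharp. The result is that the problem has polynomial complexity at all.

### 1.3 Paper Organization and Notation

*Paper Organization:* Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the error bounds, with three proofs deferred to the appendices. Section 5 gives the lower bound, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. $\mathbb B$ is the closed unit ball of $\mathbb R^n$, $e_i$ is a coordinate vector, $\Pi$ is Euclidean projection, and $\bar x=(1,x)$. We write $A\lesssim A'$ if $A\le C(nm\sigma/(\rho\gamma))^C A'$ for an absolute constant $C$, where $n,m,\sigma,\rho,\gamma$ are defined in Section 2. For a quantity defined in each round, $\overline{\mathbb E}$ and $\overline{\mathbb P}$ denote its expectation and probability averaged over $k=1,\dots,K$, with $K\ge2$. The round index is dropped when it is clear.

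## 2. Problem Statement

### 2.1 Generalized Non-cooperative Game with Unknown Constraints

There are $N$ players with joint strategy $x\in\mathbb R^n$ and $m\ge1$ shared constraints. The game depends on a signal $u$, a price shock $v\in\mathbb R^n$ and a capacity shock $b\in\mathbb R^m$. Player $\nu$ solves

$$
\min_{x_\nu}\ f_\nu(x,u)-\langle v_\nu,x_\nu\rangle
\quad\text{s.t.}\quad s_j(x):=b_j+\langle c_j(u),\bar x\rangle\ge0,\quad j=1,\dots,m .
$$

Let $F(x,u)=(\nabla_{x_\nu}f_\nu(x,u))_{\nu=1}^N$ be the pseudo-gradient.

**Assumption 1.** There are known matrices $\Phi(x,u)$, $\Psi_j(u)$ and unknown vectors $\theta_0^*,\dots,\theta_m^*\in\mathbb R^d$, all of norm at most 1, such that

$$
F(x,u)=\Phi(x,u)\theta_0^*,\qquad c_j(u)=\Psi_j(u)\theta_j^* .
$$

For all $x,x'\in\mathbb B$, we have $\|\Phi(x,u)-\Phi(x',u)\|\le\|x-x'\|$ and $\langle F(x,u)-F(x',u),x-x'\rangle\ge0$.

Only the true game has to be monotone. A constant $F$, which gives a linear program, is allowed, and so is a skew-symmetric linear $F$.

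A point $x\in Y$ solves the variational inequality $\mathrm{VI}(Y,G)$ if $\langle G(x),z-x\rangle\ge0$ for all $z\in Y$. For $J\subseteq\{1,\dots,m\}$, put

$$
X_J=\{x\in\mathbb B: s_j(x)\ge0\ \text{for all } j\in J\},\qquad X=X_{\{1,\dots,m\}} .
$$

**Definition 1.** A variational equilibrium is a solution $x$ of $\mathrm{VI}(X,F-v)$. Its active set is $I=\{j:s_j(x)=0\}$.

Slack constraints can be deleted:

$$
I\subseteq J\ \Longrightarrow\ x\text{ solves }\mathrm{VI}(X_J,F-v). \tag{1}
$$

Indeed, for $z\in X_J$, the point $x+t(z-x)$ lies in $X$ for small $t>0$.

**Assumption 2.** Almost surely, in each round the equilibrium played satisfies $\|x\|\le1/2$, and some $x^0\in\mathbb B$ has $s_j(x^0)\ge\gamma$ for all $j$, where $0<\gamma\le1$.

Thus the ball is only a prior bound and never binds. The learner does not know $x^0$.

### 2.2 Online Identification based on Noisy Equilibrium Observation

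In round $k$, the environment chooses $u^k$ as an arbitrary function of the history. Let $\mathcal F^k$ be generated by the history and $u^k$. The shocks are then drawn, and the players reach a variational equilibrium $x^k$. The learner sees $(u^k,v^k,b^k)$, announces a forecast $\hat x^k$, and then observes $y^k=x^k+\epsilon^k$.

**Assumption 3.** Given $\mathcal F^k$, the coordinates of $(v^k,b^k)$, the noise vector $\epsilon^k$ and the learner's fresh random choices are independent. Moreover:

1. $\|(v^k,b^k)\|\le1$. Each coordinate has a fixed density $\mathsf p$, absolutely continuous on $\mathbb R$, whose score $-\mathsf p'/\mathsf p$ has second moment at most $\rho^{-2}$, where $0<\rho\le1$. The densities of the capacity shocks are known.
2. Given $\mathcal F^k$, the noise has mean zero, a known covariance $\Sigma^k$, and $\mathbb E\|\epsilon^k\|^6\le\sigma^6$, where $\sigma\ge1$.

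For example, the density $r^{-1}\cos^2(\pi t/2r)$ on $[-r,r]$ has $\rho=r/\pi$. The shocks may therefore be of inverse polynomial size. They can be natural fluctuations or a dither added by an operator.

The scores are independent and have mean zero. Integrating the derivative of the joint density along a segment therefore gives, for $w=v$ or $w=(v,-b)$ and every fixed vector $\eta$,

$$
d_{\rm TV}(w,\,w+\eta)\le\|\eta\|/\rho . \tag{2}
$$

**Definition 2.** The prediction error of a learner is $\overline{\mathbb E}\|\hat x-x\|$.

This criterion compares the forecast with the noise-free equilibrium, which the learner never sees.

## 3. Online Identification Algorithm of GNCG

Each parameter is lifted to a point of the compact convex set

$$
\Omega=\{\omega=(\theta,Z): Z\succeq\theta\theta^{T},\ \operatorname{tr}Z\le1\},
\qquad \|\omega\|^2=\|\theta\|^2+\|Z\|_{\rm F}^2 .
$$

The true values are $\omega_j^*=(\theta_j^*,\theta_j^*\theta_j^{*T})$. The learner keeps estimates $\omega_j^k=(\theta_j^k,Z_j^k)$ for $j=0,\dots,m$.

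### 3.1 Loss Function for the Constraints

Fix $j\ge1$, and let $\varsigma$ be the score of $b_j$ at its observed value. With $\varphi(x)=\Psi_j(u)^T\bar x$, define

$$
L_\omega(x)=b_j+\langle\theta,\varphi(x)\rangle,\qquad
Q_\omega(x)=b_j^2+2b_j\langle\theta,\varphi(x)\rangle+\varphi(x)^TZ\varphi(x).
$$

Both are affine in $\omega$, and at $\omega_j^*$ they equal $s_j$ and $s_j^2$. The central object is

$$
B(\omega,\omega';x)=Q_{\omega'}(x)\big(1-\varsigma L_\omega(x)\big)-Q_\omega(x)\big(1-\varsigma L_{\omega'}(x)\big).
$$

It is cubic in $x$, and we correct it for noise by setting $\tilde B=B-\frac12\operatorname{tr}(\Sigma^k\nabla_x^2B)$. The function $\tilde B$ is antisymmetric in $(\omega,\omega')$ and affine in each of them.

The current estimate of the constraint is $\hat c_j=\Psi_j\theta_j^k$, with slack $\hat s_j(x)=b_j+\langle\hat c_j,\bar x\rangle$. To decide whether to trust it, we use the affine function

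$$
\operatorname{err}_j(\omega)=\operatorname{tr}(\Psi_jZ\Psi_j^T)-2\langle\hat c_j,\Psi_j\theta\rangle+\|\hat c_j\|^2 .
$$

At the truth, $\operatorname{err}_j(\omega_j^*)=\|\hat c_j-c_j\|^2$. The learner retains the constraints

$$
J=\{j:\operatorname{err}_j(\omega_j^k)\le K^{-1/9}\},\qquad
\hat X=\{x\in\mathbb B:\hat s_j(x)\ge0\ \text{for all }j\in J\}. \tag{3}
$$

If the latter set is empty, we put $\hat X=\mathbb B$. The loss for constraint $j$ is

$$
l_j^k(\omega)=\tilde B(\omega_j^k,\omega;y^k)+K^{-7/18}\,\mathbf 1\{j\in J\}\big(\operatorname{err}_j(\omega_j^k)-\operatorname{err}_j(\omega)\big). \tag{4}
$$

The second term slowly raises the reported error of a retained constraint unless the data keep it small.

### 3.2 Loss Function for the Costs

Put $\delta=K^{-1/36}$. For a point $p\in\hat X$, we first build $2n$ nearby probes.

We maintain a basis $a_1,\dots,a_n$ and the vectors $g_1,\dots,g_n$ determined by $\langle a_i,g_l\rangle=\frac{\delta^2}{2}\mathbf 1\{i=l\}$. Each $a_i$ carries one of two labels:

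- *short*, in which case $\|a_i\|\le\delta$;
- *normal*, in which case $\|a_i\|\le1$ and $\langle a_i,z-p\rangle\le\delta^2$ for all $z\in\hat X$.

Start with the short vectors $a_i=\delta e_i$. Apply the following rules, in a fixed order, as long as one of them applies.

- If $\|g_i\|>\delta$, replace $a_i$ by the short vector $\delta g_i/\|g_i\|$.
- If one of the points $p\pm g_i$ is farther than $\delta^2$ from $\hat X$, let $q$ be its projection and $o$ the unit vector from $q$ to that point. Put $t=\langle o,q-p\rangle=\max_{z\in\hat X}\langle o,z-p\rangle\ge0$. Replace $a_i$ by the normal vector $\delta^2o/(t+\delta^2)$.

In both cases the new vector $a$ satisfies $|\langle a,g_i\rangle|>\delta^2$, so $|\det(a_1,\dots,a_n)|$ more than doubles. This determinant starts at $\delta^n$ and never exceeds 1. Hence there are at most $n\log_2(1/\delta)$ replacements.

The probes are $q_i^\pm=\Pi_{\hat X}(p\pm g_i)$. They satisfy

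$$
\|q_i^\pm-p\|\le\|g_i\|\le\delta,\qquad \|q_i^\pm-p\mp g_i\|\le\delta^2 . \tag{5}
$$

Let $\mathbf n(p)$ be the sum of the normal vectors $a_i$.

The learner blurs the price shock. It draws $\zeta$ uniformly from $\{\pm e_1,\dots,\pm e_n\}$ and uses only $\tilde v=v+\delta\zeta$. For a probe $q$, write $\Phi_q=\Phi(q,u)$ and

$$
r_q(\omega)=\Phi_q\theta-\tilde v,\qquad
R_q(\omega)=\Phi_qZ\Phi_q^T-\Phi_q\theta\tilde v^T-\tilde v(\Phi_q\theta)^T+\tilde v\tilde v^T .
$$

Summing over the $2n$ probes, define

$$
H(p,\omega)=\mathbf n(p)+\sum_q\Big(4r_q(\omega)-R_q(\omega)\frac{q-p}{\delta}\Big).
$$

At $\omega_0^*$ we have $R_q=r_qr_q^T$. The sum is then a positive combination of pseudo-gradients, with more weight on the probes that lie downhill from $p$. The loss for the costs is

$$
l_0^k(\omega)=\big\langle H(\hat x^k,\omega)-H(\hat x^k,\omega_0^k),\ y^k-\hat x^k\big\rangle . \tag{6}
$$

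### 3.3 Online Identification Algorithm

**Algorithm 1.** Set $\mu=K^{-1/2}$ and $\omega_j^1=(0,0)$ for all $j$. In round $k=1,\dots,K$:

1. Observe $(u^k,v^k,b^k)$. Form $J$ and $\hat X$ by (3), and draw $\tilde v$.
2. Put $p_1=\Pi_{\hat X}(0)$ and $p_{t+1}=\Pi_{\hat X}\big(p_t-\mu H(p_t,\omega_0^k)\big)$ for $t<K$.
3. Announce $\hat x^k=p_t$, with $t$ uniform in $\{1,\dots,K\}$.
4. Observe $y^k$. For $j=0,\dots,m$, update
$$\omega_j^{k+1}=\arg\min_{\omega\in\Omega}\ \tfrac12\|\omega-\omega_j^k\|^2+\mu\,l_j^k(\omega).$$

Step 4 has the proximal form used in [1]. Since our losses are affine, it is a projected gradient step.

A round uses one feasibility test, $O(n^2K\log K)$ projections onto $\hat X$, and $m+1$ projections onto $\Omega$. It also uses polynomially many arithmetic operations and evaluations of the known functions. The projections are second-order cone and semidefinite programs, which we treat as solved exactly.

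## 4. Theoretical Analysis

### 4.1 Assumptions and Preliminary Results

Assumptions 1–3 are in force throughout this section. We use the standard inequality for projected gradient steps [19]. If $z^{k+1}=\Pi_Y(z^k-\mu g^k)$, where $Y$ is closed and convex and the $g^k$ are arbitrary vectors, then

$$
\sum_{k=1}^K\langle g^k,z^k-z\rangle\le\frac{\|z^1-z\|^2}{2\mu}+\frac\mu2\sum_{k=1}^K\|g^k\|^2\qquad\text{for all }z\in Y. \tag{7}
$$

The gradient of (4) is a vector-valued cubic polynomial in $y^k$ whose coefficients have norm $\lesssim1+|\varsigma|$. The field $H$ is bounded and Lipschitz in $\omega$ on $\Omega$, with constants $\lesssim1$. These bounds involve only the operator norms of $\Phi$ and $\Psi_j$, so they do not depend on $d$. By Assumption 3, $\mathbb E\|\nabla l_j^k\|^2\lesssim1$. Since $l_j^k(\omega_j^k)=0$, inequality (7) gives

$$
-\overline{\mathbb E}\,l_j(\omega_j^*)\lesssim K^{-1/2},\qquad j=0,\dots,m. \tag{8}
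$$

A continuous monotone variational inequality on a nonempty compact convex set has a nonempty compact convex solution set. Its least-norm solution is the limit of the Tikhonov-regularized solutions [20], so it depends measurably on the data.

**Proposition 1.** *Let $G$ be continuous and monotone on a nonempty compact convex set $\mathcal D$, whose ambient dimension and largest norm are $\lesssim1$. Let $S(w)$ be the least-norm solution of $\mathrm{VI}(\mathcal D,G-w)$, and put $M(w,w')=\langle S(w)-S(w'),w-w'\rangle$. If the random vector $w$ satisfies (2), then:*

1. *$M\ge0$, and $\mathbb E\,M(w+\eta,w+\eta')\lesssim\|\eta-\eta'\|^2$ for all fixed $\eta,\eta'$.*
2. *Almost surely, $\mathrm{VI}(\mathcal D,G-w)$ has exactly one solution.*
3. *$\mathbb E\|S(w+\eta)-S(w)\|\lesssim\|\eta\|\log(2/\|\eta\|)$ for $0<\|\eta\|\le1$.*

*Proof.* See Appendix A. ∎

The next identity is the core of the method. Its left side is affine in the lifted true parameter, with observable coefficients. Its right side is nonnegative and counts only the rounds in which the constraint binds.

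**Proposition 2.** *For $j\ge1$ and every $\mathcal F^k$-measurable $\omega\in\Omega$,*

$$
\mathbb E\big[\tilde B(\omega_j^*,\omega;y^k)\mid\mathcal F^k\big]=\mathbb E\big[\mathbf 1\{j\in I\}\,Q_\omega(x^k)\mid\mathcal F^k\big].
$$

*Proof.* Condition on $\mathcal F^k$. Let $x^\circ$ be the least-norm equilibrium after constraint $j$ is deleted, and put $\beta=-\langle c_j,\bar x^\circ\rangle$. Neither depends on $b_j$. Proposition 1(2), applied to $v$ given $b$, shows that both games almost surely have unique variational equilibria.

If $b_j>\beta$, then $x^\circ$ satisfies constraint $j$ strictly, so $x=x^\circ$ and $j\notin I$. Conversely, if $j\notin I$, then (1) gives $x=x^\circ$, so $b_j>\beta$. Thus, for every polynomial $\phi(x,b_j)$, almost surely

$$
s_j(x)\,\phi(x,b_j)=(b_j-\beta)_+\,\phi(x^\circ,b_j).
$$

The right side is locally Lipschitz in $b_j$, however the equilibrium moves while the constraint binds. Integration by parts in $b_j$ gives

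$$
\mathbb E[\varsigma s_j\phi]=\mathbb E\big[\mathbf 1\{j\notin I\}\phi+s_j\,\partial_{b_j}\phi\big],
$$

where $\partial_{b_j}$ holds $x$ fixed. We have $\partial_{b_j}Q_\omega=2L_\omega$ and $\partial_{b_j}L_\omega=\partial_{b_j}s_j=1$. The choices $\phi=Q_\omega$ and $\phi=s_jL_\omega$ therefore yield

$$
\mathbb E[Q_\omega(1-\varsigma s_j)]=\mathbb E[\mathbf 1\{j\in I\}Q_\omega]-2\mathbb E[s_jL_\omega],
\qquad
\mathbb E[s_j^2(1-\varsigma L_\omega)]=-2\mathbb E[s_jL_\omega].
$$

Subtracting proves the identity for $B(\omega_j^*,\omega;x)$.

It remains to account for the noise. Since $B$ is cubic, Taylor's formula gives

$$
\mathbb E_\epsilon\tilde B(x+\epsilon)=B(x)+\tfrac16\,\mathbb E_\epsilon\nabla^3B[\epsilon,\epsilon,\epsilon].
$$

The last term is $\varsigma$ times a number that does not depend on the shocks, and $\mathbb E\varsigma=0$. ∎

To pass from a small residual to accurate coefficients, we need the equilibrium to avoid every fixed hyperplane.

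**Proposition 3.** *For every $\mathcal F^k$-measurable unit vector $\ell\in\mathbb R^{n+1}$ and every $0<t\le1$,*

$$
\mathbb P\big(|\langle\ell,\bar x^k\rangle|\le t\mid\mathcal F^k\big)\lesssim t^{1/3}.
$$

*Proof.* See Appendix B. ∎

The last proposition shows that the field $H$ detects a wrong forecast without strong monotonicity. We measure the harm done by using $\hat X$ in place of $X$ by

$$
\xi=\operatorname{dist}(x,\hat X)+\max_{q\in\hat X}\big(-\psi(q)\big)_+,\qquad \psi(q)=\langle F(q)-v,\,q-x\rangle .
$$

**Proposition 4.** *There are a constant $C_0\lesssim1$ and, in each round, a random variable $V\ge0$ such that*

$$
\mathbb EV\le\mathbb E\langle H(\hat x,\omega_0^*),\hat x-x\rangle+C_0(\delta^2+\mathbb E\xi), \tag{9}
$$

$$
\mathbb E\|\hat x-x\|\lesssim\delta^{1/3}\big(\log(2/\delta)+\delta^{-2}\,\mathbb EV\big). \tag{10}
$$

*Proof.* See Appendix C. ∎

### 4.2 Error Bounds

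**Theorem 1 (constraints).** *Under Assumptions 1–3, Algorithm 1 satisfies, for every $j\ge1$,*

$$
\sum_{k=1}^K\mathbb E\big[\mathbf 1\{j\in I^k\}\,\hat s_j^k(x^k)^2\big]\lesssim\sqrt K, \tag{11}
$$

$$
\overline{\mathbb E}\big[\mathbf 1\{j\in J\}\|\hat c_j-c_j\|\big]\lesssim K^{-1/18},
\qquad
\overline{\mathbb P}(j\in I\setminus J)\lesssim K^{-1/18}. \tag{12}
$$

*These bounds do not use the parametric form of the costs. They hold for any $\mathcal F^k$-measurable pseudo-gradients that are monotone, 1-Lipschitz and bounded by 1 on $\mathbb B$.*

*Proof.* The estimate $\omega_j^k$ and the set $J$ are $\mathcal F^k$-measurable. Write $Q=Q_{\omega_j^k}(x^k)$. By antisymmetry, Proposition 2 and (3),

$$
-\overline{\mathbb E}\,l_j(\omega_j^*)\ \ge\ \overline{\mathbb E}[\mathbf 1\{j\in I\}Q]+K^{-7/18}\,\overline{\mathbb E}\big[\mathbf 1\{j\in J\}\|\hat c_j-c_j\|^2\big]-K^{-1/2}.
$$

Put $\Gamma=\Psi_j(Z_j^k-\theta_j^k\theta_j^{kT})\Psi_j^T\succeq0$. Then

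$$
Q=\hat s_j(x)^2+\bar x^T\Gamma\bar x\ge0,\qquad \operatorname{tr}\Gamma=\operatorname{err}_j(\omega_j^k).
$$

Both averages above are nonnegative, so (8) gives

$$
\overline{\mathbb E}[\mathbf 1\{j\in I\}Q]\lesssim K^{-1/2},
\qquad
\overline{\mathbb E}\big[\mathbf 1\{j\in J\}\|\hat c_j-c_j\|^2\big]\lesssim K^{-1/9}.
$$

This proves (11). The first part of (12) follows by the Cauchy–Schwarz inequality.

If $j\notin J$, then $\operatorname{tr}\Gamma>K^{-1/9}$. A top unit eigenvector $\ell$ of $\Gamma$ can be chosen $\mathcal F^k$-measurably, and it satisfies $Q\ge K^{-1/9}\langle\ell,\bar x\rangle^2/(n+1)$. By Proposition 3 and Markov's inequality,

$$
\overline{\mathbb P}(j\in I\setminus J)\lesssim t^{1/3}+K^{1/9}t^{-2}K^{-1/2}.
$$

Taking $t=K^{-1/6}$ completes the proof.

The updates for $j\ge1$ do not involve $\Phi$, and Propositions 2 and 3 use only the stated properties of $F$. This gives the last assertion. ∎

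In particular, suppose a constraint binds with conditional probability at least $\pi_0$ in every round. Then (12) gives $\overline{\mathbb E}\|\hat c_j-c_j\|\lesssim K^{-1/18}/\pi_0$.

**Theorem 2 (equilibria).** *Under Assumptions 1–3, there is an absolute constant $C$ such that Algorithm 1 satisfies*

$$
\frac1K\sum_{k=1}^K\mathbb E\|\hat x^k-x^k\|\ \le\ C\Big(\frac{nm\sigma}{\rho\gamma}\Big)^{C}K^{-1/108}\log K .
$$

*Hence prediction error $\varepsilon$ is reached with $\operatorname{poly}(n,m,\sigma,1/\rho,1/\gamma,1/\varepsilon)$ rounds. The number of operations and convex projections is polynomial in these quantities and $d$.*

*Proof.* Let $\eta=\max_{j\in J}\|\hat c_j-c_j\|$, with $\eta=0$ if $J$ is empty. Let $h$ be the Hausdorff distance between $\hat X$ and $X_J$. We claim that $h\le8\eta/\gamma$.

This is trivial if $4\eta>\gamma$. Otherwise, $|\hat s_j-s_j|\le2\eta$ on $\mathbb B$ for $j\in J$, so $x^0$ has slack at least $\gamma/2$ in both systems. A point of either set violates the constraints of the other by at most $2\eta$. Moving it a fraction $4\eta/\gamma$ of the way to $x^0$ removes the violation, which proves the claim.

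Since $x\in X_J$, we have $\operatorname{dist}(x,\hat X)\le h$. The function $\psi$ is 4-Lipschitz and bounded by 4 on $\mathbb B$. If $I\subseteq J$, then $\psi\ge0$ on $X_J$, by (1) and monotonicity. Thus $\xi\le5h+4\cdot\mathbf 1\{I\not\subseteq J\}$, and Theorem 1 gives

$$
\overline{\mathbb E}h+\overline{\mathbb P}(I\not\subseteq J)+\overline{\mathbb E}\xi\lesssim K^{-1/18}=\delta^2 . \tag{13}
$$

Apply (7) to Step 2 with $z=\Pi_{\hat X}(x)$. The index in Step 3 is uniform and independent, so

$$
\mathbb E\langle H(\hat x,\omega_0^k),\hat x-x\rangle\lesssim K^{-1/2}+\mathbb E\xi .
$$

The noise has mean zero given all other variables of the round, so $y^k$ may be replaced by $x^k$ in the expectation of (6). Adding (8) for $j=0$ gives

$$
\overline{\mathbb E}\langle H(\hat x,\omega_0^*),\hat x-x\rangle\lesssim\delta^2 .
$$

By (9) and (13), $\overline{\mathbb E}V\lesssim\delta^2$. Then (10) bounds the prediction error by $\delta^{1/3}\log(2/\delta)$ up to a polynomial factor, and $\delta^{1/3}=K^{-1/108}$. ∎

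The forecasts can also be used to fit the cost parameters. Let $\Theta$ be a known closed convex subset of the unit ball that contains $\theta_0^*$. Define the equilibrium residual of [2],

$$
\operatorname{res}^k(\theta;x,Y)=\max_{z\in Y}\ \langle\Phi(x,u^k)\theta-v^k,\,x-z\rangle .
$$

Let $\vartheta^k\in\Theta$ be the projected subgradient iterates, with step $K^{-1/2}$, for the observable convex losses $\operatorname{res}^k(\cdot\,;\hat x^k,\hat X^k)$.

**Corollary 1 (costs).** *Under Assumptions 1–3, the residual at the true equilibria and true feasible sets satisfies*

$$
\overline{\mathbb E}\operatorname{res}(\vartheta;x,X)\lesssim K^{-1/108}\log K .
$$

*Suppose also that the signals are drawn from a fixed law independently of the history, and that $\theta_0^*$ is the only zero in $\Theta$ of $\mathcal L(\theta)=\mathbb E\operatorname{res}^1(\theta;x^1,X^1)$. Then $K^{-1}\sum_k\vartheta^k\to\theta_0^*$ in probability.*

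*Proof.* The residual is bounded by 4. It is 2-Lipschitz in $\theta$, 4-Lipschitz in $x$, and 2-Lipschitz in $Y$ for the Hausdorff distance. Put $D=4\|\hat x-x\|+2h$. Since $X\subseteq X_J$, and by (1),

$$
\operatorname{res}(\vartheta;x,X)\le\operatorname{res}(\vartheta;\hat x,\hat X)+D,
\qquad
\operatorname{res}(\theta_0^*;\hat x,\hat X)\le D+4\cdot\mathbf 1\{I\not\subseteq J\}.
$$

The first claim follows from (7), (13) and Theorem 2.

For the second claim, $\vartheta^k$ is independent of the signal and shocks of round $k$. Convexity then gives $\mathbb E\mathcal L(K^{-1}\sum_k\vartheta^k)\to0$. The conclusion follows because $\mathcal L$ is continuous and nonnegative, with a single zero on the compact set $\Theta$. ∎

## 5. Necessity of the Capacity Shocks

We use the decisional LWE assumption [21] in the following form. There are a polynomially bounded modulus $q=q(\ell)\ge4$ and an integer error distribution with $|e|\le q/8$ except with negligible probability. For a uniform secret $z\in\mathbb Z_q^\ell$ and uniform vectors $a$, no probabilistic polynomial-time algorithm distinguishes polynomially many samples $(a,\langle a,z\rangle+e\bmod q)$ from uniform pairs with constant advantage for all large $\ell$.

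**Theorem 3.** *Assume LWE. There are one-player games, indexed by $\ell$ and a secret $z$, that satisfy Assumptions 1 and 2 with $n=1$, a known linear cost, i.i.d. signals, and $m,d,1/\gamma\le\operatorname{poly}(\ell)$, with the following property. For every polynomial $K(\ell)$ and every polynomial-time learner, there are infinitely many $\ell$ for which some secret makes the prediction error at least $1/16$. This holds in each of two cases:*

1. *There are no capacity shocks and no observation noise.*
2. *The noise is standard normal, and Assumption 3 holds with $1/\rho\le\sqrt K\operatorname{poly}(\ell)$, where this polynomial does not depend on $K$.*

*Proof.* Represent residues by $0,\dots,q-1$. A signal is a pair $u=(a,\beta)$ with

$$
\beta=\langle a,z\rangle+e+\tau\lfloor q/2\rfloor\bmod q,
$$

where $\tau$ is a uniform bit. The integer $t=\beta-\langle a,z\rangle$ satisfies $|t|\le\ell q^2$. Put $\chi(j)=0$ if $\operatorname{dist}(j,q\mathbb Z)<q/4$, and $\chi(j)=1$ otherwise. Then $\chi(t)=\tau$ whenever $|e|\le q/8$.

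The player minimizes $(\frac12-v)x$, where $v$ has the cosine density on $[-\frac14,\frac14]$, subject to

$$
x\ge\tfrac14\big(\chi(j)-(t-j)^2\big)\qquad\text{for all integers } |j|\le\ell q^2 .
$$

The right side equals $\chi(t)/4$ for $j=t$ and is nonpositive for all other $j$. The solution is therefore $x=\chi(t)/4$.

Each constraint is linear in $(1,z,z\otimes z)$, with polynomially bounded coefficients computed from $u$. Dividing the constraints by a suitable $M=\operatorname{poly}(\ell)\ge2m$ gives Assumption 1. In case 2, add cosine capacity shocks of amplitude $1/(M\ell\sqrt K)$. These move the solution by at most $1/(\ell\sqrt K)$. For $\ell\ge4$, Assumption 2 holds in both cases with $x^0=1$ and $\gamma=1/(2M)$.

Suppose a learner has error below $1/16$ for all secrets and all large $\ell$. Given $K$ challenge pairs, add $\tau^k\lfloor q/2\rfloor$ to their second entries, using fresh bits $\tau^k$. Draw the shocks and the noise, and run the learner with $y^k=\tau^k/4+\epsilon^k$. Choose a uniform round $k$, clip $\hat x^k$ to $[0,\frac14]$, and accept with probability $|4\hat x^k-\tau^k|$.

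For uniform pairs, $\tau^k$ is independent of $\hat x^k$, so the acceptance probability is $1/2$.

For LWE pairs, the simulated transcript is within $o(1)$ of a real one in total variation. In case 2 this holds because the two vectors of Gaussian means differ by at most $1/\ell$ in norm. The acceptance probability is thus at most $1/4+o(1)$, which contradicts the assumption. ∎

By case 2, under LWE no polynomial-time learner has an error bound of the form $\operatorname{poly}(n,m,d,\sigma,1/\gamma,\log(1/\rho))\,K^{-c}$ with a constant $c>0$.

## 6. Conclusion

Under Assumptions 1–3, the binding constraints and the equilibria of a monotone GNCG can be learned online from noisy equilibria with polynomial resources. Neither the costs, the constraints, the multipliers nor the active sets are given to the learner. Under LWE, this fails when the capacity shocks are removed.

The analysis requires affine constraints, a shock on every constraint, and knowledge of the noise covariance and of the law of the capacity shocks. Removing these requirements and finding the optimal exponents remain open.

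## Appendix A. Proof of Proposition 1

(1) Let $z,z'$ be any solutions for $w,w'$. Adding their variational inequalities gives

$$
\langle w-w',z-z'\rangle\ge\langle G(z)-G(z'),z-z'\rangle\ge0 .
$$

Since $S$ is bounded, (2) gives $\|\mathbb ES(w+\eta)-\mathbb ES(w+\eta')\|\lesssim\|\eta-\eta'\|$. Take the inner product with $\eta-\eta'$.

(2) By the preceding inequality, every solution $z$ for $w$ satisfies

$$
S_i(w-te_i)\le z_i\le S_i(w+te_i)\qquad\text{for all }t>0 .
$$

These intervals are nested, and by part 1 their expected length is $\lesssim t$. Their intersection is almost surely a single point.

(3) Expanding the inner products shows that, for all vectors $\eta$ and $f$,

$$
\begin{aligned}
\langle S(w+\eta)+S(w-\eta)-2S(w),\,f\rangle
={}&\tfrac12M(w+\eta,w-\eta)+2M(w,w+f)\\
&-M(w+\eta,w+f)-M(w-\eta,w+f).
\end{aligned}
$$

Take $f=\|\eta\|e_i$ for each $i$. Each of the four values of $M$ is nonnegative and has expectation $\lesssim\|\eta\|^2$. Hence

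$$
\mathbb E\|S(w+\eta)+S(w-\eta)-2S(w)\|\le C_1\|\eta\|,\qquad C_1\lesssim1 .
$$

The same bound holds with $w+\eta$ in place of $w$. Thus $\varpi(\eta)=\mathbb E\|S(w+\eta)-S(w)\|$ satisfies

$$
\varpi(\eta)\le\tfrac12\varpi(2\eta)+\tfrac12C_1\|\eta\| .
$$

Iterate this $\lceil\log_2(1/\|\eta\|)\rceil$ times and use $\varpi\lesssim1$. ∎

## Appendix B. Proof of Proposition 3

Condition on $\mathcal F^k$, and write the vector of slacks as $s(x)=b+c^0-Ax$. Then $\|A\|\le\sqrt m$.

**Step 1: the primal–dual solution map.** The ball does not bind, so there is $\lambda\ge0$ with $F(x)+A^T\lambda=v$ and $\langle\lambda,s(x)\rangle=0$. By Assumption 2,

$$
\gamma\|\lambda\|_1\le\langle\lambda,s(x^0)-s(x)\rangle=\langle v-F(x),x-x^0\rangle\le3 .
$$

Hence $(x,\lambda)$ solves $\mathrm{VI}(\mathcal D,G-w)$, where

$$
\mathcal D=\mathbb B\times[0,3/\gamma]^m,\qquad G(x,\lambda)=\big(F(x)+A^T\lambda,\ c^0-Ax\big),\qquad w=(v,-b).
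$$

The operator $G$ is monotone. Let $S$ be its solution map. By Proposition 1(2), $(x,\lambda)=S(w)$ almost surely.

We may assume $t\le1/2$. If the last $n$ coordinates of $\ell$ have norm below $1/2$, then $|\langle\ell,\bar x\rangle|>1/2$ and there is nothing to prove. Otherwise, rescaling changes $t$ by a factor of at most 2. It therefore suffices to show $\mathbb P(w\in E)\lesssim t^{1/3}$ for $0<t\le1$, where

$$
E=\{w:|\langle o,S(w)\rangle-o_0|\le t\},
$$

$o$ is a unit vector in $\mathbb R^n\times\{0\}$, and $o_0\in\mathbb R$.

**Step 2: covering $E$.** Put $R=t^{1/3}$, $R'=t^{2/3}$ and $\Delta(w)=S(w+Ro)-S(w)$.

By monotonicity, the event $\{\langle o,S(w+Ro)\rangle\le o_0+t\}$ is contained in $\{\langle o,S(w)\rangle\le o_0+t\}$. Their probabilities differ by at most $R/\rho$, by (2). The shift cannot leave $E$ through its lower side, so

$$
\mathbb P(w\in E,\ w+Ro\notin E)\le R/\rho .
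$$

Again by (2), outside an event of probability $R/\rho$, the $x$-components of both $S(w)$ and $S(w+Ro)$ lie in the interior of $\mathbb B$. The first block of $G$ then equals the price shock at both points. Subtracting the two equations gives $R\le(1+\sqrt m)\|\Delta\|$. Hence some signed coordinate vector $f$ satisfies

$$
\langle f,\Delta\rangle\ge\kappa R,\qquad \kappa=\frac1{(1+\sqrt m)\sqrt{n+m}} .
$$

For each signed coordinate vector $f$, let $E_f$ be the set of $w$ such that

$$
w\in E,\quad w+Ro\in E,\quad \langle f,\Delta(w)\rangle\ge\kappa R,\quad \langle f,S(w+R'f)-S(w)\rangle\le\kappa R/2 .
$$

The last inner product is nonnegative and has expectation $\lesssim R'$, by Proposition 1(1). Markov's inequality gives

$$
\mathbb P\Big(w\in E\setminus\bigcup_fE_f\Big)\lesssim R+R'/R .
$$

**Step 3: each $E_f$ is thin.** Let $w\in E_f$ and $0<r\le R'$, and put $\Delta'=S(w+rf)-S(w)$. Monotonicity along $f$ gives $\langle f,\Delta'\rangle\le\kappa R/2$. Monotonicity between $w+Ro$ and $w+rf$ gives $\langle Ro-rf,\Delta-\Delta'\rangle\ge0$. Therefore

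$$
\langle o,\Delta'\rangle\le\langle o,\Delta\rangle-\frac rR\langle f,\Delta-\Delta'\rangle\le2t-\frac{\kappa r}2 .
$$

Put $r_0=9t/\kappa$. For $r_0\le r\le R'$, the right side is below $-2t$, so $w+rf\notin E$.

It follows that the translates $E_f+ir_0f$, for integers $0\le i\le R'/r_0$, are pairwise disjoint. By (2), each has probability at least $\mathbb P(w\in E_f)-R'/\rho$. Thus

$$
\mathbb P(w\in E_f)\le r_0/R'+R'/\rho .
$$

Summing over the $2(n+m)$ choices of $f$ gives

$$
\mathbb P(w\in E)\lesssim R+R'/R+t/R'+R'\lesssim t^{1/3}. \qquad ∎
$$

## Appendix C. Proof of Proposition 4

Condition on $\mathcal F^k$ and $b^k$. This fixes $F$, $X$, $\hat X$ and $\omega_0^k$, and leaves the law of $v$ unchanged. Let $S(v)$ be the least-norm solution of $\mathrm{VI}(X,F-v)$, so that $x=S(v)$ almost surely. Write $p=\hat x$. The point $p$ and its probes depend only on $\tilde v$ and on the independent index drawn in Step 3 of the algorithm.

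Let $\mathbb P$ be the actual law of $(\tilde v,\zeta,p)$. Define a second law $\mathbb Q$, under which $\tilde v$ has the law of the price shock, $\zeta$ is uniform and independent of $\tilde v$, and $p$ is generated from $\tilde v$ as before. Under both laws, put $v=\tilde v-\delta\zeta$ and $x=S(v)$. By (2),

$$
d_{\rm TV}(\mathbb P,\mathbb Q)\le\delta/\rho . \tag{14}
$$

For each probe $q$, put $r_q=F(q)-\tilde v$ and $\alpha_q=\langle r_q,q-p\rangle/\delta$. Then $\|r_q\|\le3$, $|\alpha_q|\le3$, and

$$
H(p,\omega_0^*)=\mathbf n(p)+\sum_q(4-\alpha_q)r_q .
$$

We define

$$
V=\sum_{a_i\text{ normal}}|\langle a_i,p-x\rangle|+\sum_q\big(|\psi(q)|+\delta\alpha_q^2\big).
$$

**Proof of (9).** A normal vector satisfies $\langle a_i,p-x\rangle\ge-\delta^2-\xi$. Hence

$$
|\langle a_i,p-x\rangle|\le\langle a_i,p-x\rangle+2(\delta^2+\xi).
$$

For each probe,

$$
\langle r_q,p-x\rangle=\psi(q)-\delta\langle\zeta,q-x\rangle-\delta\alpha_q .
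$$

Since $1\le4-\alpha_q\le7$ and $\psi(q)\ge-\xi$, we have $(4-\alpha_q)\psi(q)\ge|\psi(q)|-8\xi$. By (5) and the Lipschitz bound on $F$,

$$
\delta(\alpha_{q_i^+}+\alpha_{q_i^-})\le\langle F(q_i^+)-F(q_i^-),g_i\rangle+6\delta^2\le8\delta^2 .
$$

Combining these relations gives

$$
V\le\langle H(p,\omega_0^*),p-x\rangle+34n(\delta^2+\xi)+\delta W,
\qquad W=\sum_q(4-\alpha_q)\langle\zeta,q-x\rangle .
$$

Under $\mathbb Q$, the vector $\zeta$ has mean zero and is independent of $(\tilde v,p)$. We may therefore replace $q$ by $S(\tilde v)$ inside the inner product:

$$
\mathbb E_{\mathbb Q}W=\mathbb E_{\mathbb Q}\sum_q(4-\alpha_q)\big\langle\zeta,\,S(\tilde v)-S(\tilde v-\delta\zeta)\big\rangle .
$$

By Proposition 1(1), this inner product is nonnegative and has expectation $\lesssim\delta$. Thus $\mathbb E_{\mathbb Q}W\lesssim\delta$. Since $|W|\le28n$, (14) gives $\mathbb E_{\mathbb P}W\lesssim\delta$. This proves (9).

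**Proof of (10).** Fix $\tilde v$, $p$ and a coordinate $i$. Let $x^\pm,\psi^\pm,V^\pm$ be the values of $x,\psi,V$ at $v=\tilde v\pm\delta e_i$. Put

$$
\Delta=x^+-x^-,\qquad U=1+\frac{V^++V^-}{\delta^2}+\frac{\|\Delta\|}\delta .
$$

For any one probe $q$,

$$
\psi^-(q)-\psi^+(q)=\langle r_q,\Delta\rangle+\delta\,(2q-x^+-x^-)_i . \tag{15}
$$

To bound $\langle r_q,\Delta\rangle$, expand $\Delta=2\delta^{-2}\sum_l\langle a_l,\Delta\rangle g_l$. Treating normal and short vectors separately gives

$$
2\delta^{-2}\sum_l|\langle a_l,\Delta\rangle|\le2\delta^{-2}\big(V^++V^-+n\delta\|\Delta\|\big)\le2nU .
$$

By (5), for every $l$,

$$
|\langle r_q,g_l\rangle|\le|\langle r_{q_l^+},g_l\rangle|+2\delta^2\le\delta|\alpha_{q_l^+}|+5\delta^2\le\sqrt{\delta V^+}+5\delta^2\le6\delta^{3/2}U^{1/2}.
$$

Hence $|\langle r_q,\Delta\rangle|\le12n\delta^{3/2}U^{3/2}$.

The left side of (15) is at most $\delta^2U$ in absolute value. Also $|p_i-q_i|\le\delta$, and $x_i^-\le S_i(\tilde v)\le x_i^+$ by monotonicity. Therefore

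$$
|p_i-S_i(\tilde v)|\le8n\,\delta^{1/2}U^{3/2}.
$$

The left side is also at most 2, and $\min(2,z)\le2z^{2/3}$ for $z\ge0$. It follows that $|p_i-S_i(\tilde v)|\lesssim\delta^{1/3}U$. In fact,

$$
|p_i-S_i(\tilde v)|\lesssim\delta^{1/3}\Big(1+\frac{\min(V^+,\delta)+\min(V^-,\delta)}{\delta^2}+\frac{\|\Delta\|}\delta\Big), \tag{16}
$$

because the right side is at least 1 whenever one of $V^\pm$ exceeds $\delta$.

Sum (16) over $i$ and take expectations under $\mathbb Q$. Since $\zeta$ is uniform on the $2n$ signed coordinate vectors, the truncated terms add up to $2n\,\mathbb E_{\mathbb Q}\min(V,\delta)$. By (14),

$$
\mathbb E_{\mathbb Q}\min(V,\delta)\le\mathbb E_{\mathbb P}V+\delta^2/\rho .
$$

By Proposition 1(3), both $\mathbb E_{\mathbb Q}\|\Delta\|$ and $\mathbb E_{\mathbb Q}\|S(\tilde v)-x\|$ are $\lesssim\delta\log(2/\delta)$. Thus

$$
\mathbb E_{\mathbb Q}\|p-x\|\lesssim\delta^{1/3}\big(\log(2/\delta)+\delta^{-2}\,\mathbb E_{\mathbb P}V\big).
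$$

Returning to $\mathbb P$ costs at most $2\delta/\rho$, by (14). Averaging over the conditioning proves (10). ∎
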